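# The Reversed Actor-Critic Order Is Harmless Down to a KL Penalty Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Reinforcement Learning (FRL), FedRAC runs Proximal Policy Optimization (PPO) with the actor updated before the critic, so that all clients use one critic. That critic evaluates the policy of the previous round. We determine, up to constants, how large the Kullback-Leibler (KL) penalty $\beta$ must be for this lag to be harmless. We first prove that a stale critic gives an ascent direction at every state whenever the discounted $\chi^2$ divergence between the old and current policies is at most $1/4$, and that this constant is optimal. Let $H=1/(1-\gamma)$. For clients with common dynamics and exact tabular updates, we deduce that $\beta\ge 8H$ gives FedRAC both the monotonic improvement and the $\mathcal O(1/T)$ last-iterate rate of the conventional order. For $\gamma>2/3$ and $\beta\le cH$, FedRAC can instead stay $\Omega(H)$-suboptimal forever, even with identical clients. For lags of up to $\tau$ rounds, the critical penalty is $\Theta(\tau H)$.

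## 1 Introduction

KL-regularized policy improvement underlies Trust Region Policy Optimization (TRPO) and PPO [12, 13], and it is well understood when the critic is up to date. For Softmax policies, the exact update is Natural Policy Gradient (NPG). It improves the value of every state and converges at the rate $\mathcal O(1/T)$ for every penalty [1]. Neural PPO extended global convergence to two-layer networks [10]. FedNPG/FedNAC treated clients with common dynamics and private rewards, with an $\mathcal O(T^{-2/3})$ rate for unregularized NPG when the global critic is tracked over a network [19]. Xie and Song [17] then proposed FedRAC, which gives all clients the same critic without an extra communication stage by updating the actor first.

The shared critic of FedRAC is one round old, and existing theory treats such a lag as a perturbation. The analysis in [17] absorbs it into an assumed evaluation error. Delay-adapted policy optimization has square-root regret in the harder adversarial bandit setting [8]. Analyses of asynchronous policy gradient and Actor-Critic methods rely on smoothness in the parameters [7, 14, 15]. Trust-region bounds, including recent ones for long horizons and stale rollouts, subtract an error term that grows with the horizon [9, 11, 12, 18]. To our knowledge, none of these results gives monotonic improvement with an uncorrected stale critic, or identifies the penalty that convergence requires.

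This leads us to ask: **if the clients' dynamics are identical, for which penalties is it safe to reverse the update order?** The conventional order needs no condition in this case, so any condition is a cost of the reversal itself. Our contributions are as follows:

- We prove that the error of a stale critic is a *relative* error in the Fisher norm, with no dependence on the horizon or the numbers of states and actions. The resulting ascent threshold is exactly $1/4$.
- We show that $\beta\ge4(\tau+1)H$ preserves monotonic improvement and the $\mathcal O(1/T)$ rate under arbitrary lags of at most $\tau$ rounds. A critic error $\varepsilon$, for example from heterogeneous dynamics, adds at most $4H\varepsilon$ to the average gap.
- We show that this order of penalty is necessary. Under its best constant penalty, FedRAC has worst-case error $\Theta(\min\{H,H^2\log|\mathcal A|/T\})$, while the conventional order has error at most $H^2/T$.

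## 2 Problem Formulation

This section fixes the notation for one environment and then for a federation.

### 2.1 RL Problem and PPO

Consider a finite Markov Decision Process (MDP) $(\mathcal S,\mathcal A,\mu,P,r,\gamma)$ with rewards in $[0,1]$, a full-support initial distribution $\mu$, and $H=1/(1-\gamma)$. A policy $\pi$ has value functions $V^\pi,Q^\pi$ and transition matrix $P_\pi$. Let $\pi^*$ be a deterministic optimal policy, with value $V^*$. We write $Pu(s,a)=\sum_{s'}P(s'|s,a)u(s')$ and $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$. Products and inequalities of functions are pointwise.

The matrix $G_\nu=(I-\gamma P_\nu)^{-1}$ is nonnegative, with row sums $H$. The performance difference lemma [5] states that
$$V^\nu-V^\pi=G_\nu\langle\nu-\pi,Q^\pi\rangle. \tag{1}$$
For $f,f':\mathcal S\times\mathcal A\to\mathbb R$, let $\mathrm{Cov}_\nu(f,f')(s)$ be their covariance under $a\sim\nu(\cdot|s)$, and define
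$$\mathcal E_\nu(f,f')=G_\nu\mathrm{Cov}_\nu(f,f'),\qquad \mathcal E_\nu(f)=\mathcal E_\nu(f,f).$$
At each starting state, this is the Fisher form of the Softmax parameterization. It is positive semidefinite, so the Cauchy-Schwarz and triangle inequalities apply. If $\nu_x\propto\nu e^{xf}$, then differentiating (1) gives
$$\frac{\mathrm d}{\mathrm dx}V^{\nu_x}=\mathcal E_{\nu_x}(f,Q^{\nu_x}). \tag{2}$$

### 2.2 FRL Problem

Client $n\in[N]$ has weight $q_n$, kernel $P_n$ and reward $r_n\in[0,1]$, where $\sum_nq_n=1$. The objective is $J(\pi)=\sum_nq_n\mathbb E_{s\sim\mu}V_n^\pi(s)$, and the averaged critic is $\bar Q^\pi=\sum_nq_nQ_n^\pi$.

We compare the federation with a reference MDP satisfying $\|\bar Q^\pi-Q^\pi\|_\infty\le\varepsilon$ for all $\pi$. Optimality gaps in $J$ and in the reference MDP then differ by at most $2\varepsilon$. If the clients share a kernel, as in [19], the reward $r=\sum_nq_nr_n$ gives $\varepsilon=0$.

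## 3 Federated PPO with a Lagged Critic

We now write both update orders as one recursion. We use tabular critics, tabular Softmax policies $\pi_t\propto e^{\theta^t}$, and full participation.

### 3.1 Policy Improvement and Policy Evaluation

Given a critic $Q$, a client maximizes the PPO objective
$$\langle\pi,Q\rangle(s)-\beta D_{KL}\big(\pi(\cdot|s)\,\|\,\pi_t(\cdot|s)\big),$$
averaged over its state visitation frequency. The maximizer has logits $\theta^t+\beta^{-1}Q$ [10]. The client also evaluates $\pi_t$, the policy that collected its data, and obtains $Q_n^{\pi_t}$. The server averages the logits and the critics.

### 3.2 FedRAC and the Baseline

The baseline evaluates first, so its aggregated update is $\theta^{t+1}=\theta^t+\beta^{-1}\bar Q^{\pi_t}$. FedRAC [17, Algorithm 1] improves first, using the critic received from the server:
$$\theta^{t+1}=\theta^t+\beta^{-1}\bar Q^{\pi_{t-1}}. \tag{3}$$
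We start from the uniform policy and the zero critic. The first round of FedRAC then leaves the actor unchanged. We omit that round, which amounts to setting $\pi_{-1}=\pi_0$.

Both orders are cases of
$$\theta^0=0,\qquad\theta^{t+1}=\theta^t+\beta^{-1}\hat Q_t,\qquad\|\hat Q_t-Q^{\pi_{j(t)}}\|_\infty\le\varepsilon, \tag{4}$$
where the indices $\max\{0,t-\tau\}\le j(t)\le t$ are arbitrary. The baseline has $\tau=0$ and FedRAC has $\tau=1$.

Our benchmark is the result of Agarwal et al. [1, Section 5.3]. For $\tau=\varepsilon=0$ and every $\beta>0$, the values $V^{\pi_t}$ are nondecreasing and
$$V^*-V^{\pi_T}\le\frac{\beta H\log|\mathcal A|+H^2}{T}. \tag{5}$$

## 4 Theoretical Analysis

The usual estimate $\|Q^\nu-Q^\pi\|_\infty\le H^2\max_s\|\nu(\cdot|s)-\pi(\cdot|s)\|_1$ turns the lag into an evaluation error of order $\tau H^3/\beta$. This is vacuous at $\beta\asymp\tau H$. Section 4.1 replaces it with a relative bound. Section 4.2 shows that the bound applies along the iterates, and Section 4.3 derives the rate.

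### 4.1 Error Propagation

**Definition 4.1** (Level of staleness). For a policy $\pi$ and a full-support policy $\nu$, let
$$\chi(s)=\sum_a\frac{(\pi(a|s)-\nu(a|s))^2}{\nu(a|s)},\qquad K(\pi\|\nu)=\|G_\nu\chi\|_\infty.$$

**Theorem 4.2** (Relative Error of a Stale Critic). *With $K=K(\pi\|\nu)$, at every starting state,*
$$\mathcal E_\nu(Q^\nu-Q^\pi)\le4K\,\mathcal E_\nu(Q^\pi), \tag{6}$$
*and consequently*
$$\mathcal E_\nu(Q^\pi,Q^\nu)\ge\big(1-2\sqrt K\big)\,\mathcal E_\nu(Q^\pi). \tag{7}$$

The proof is given in Appendix A. It combines a total-variance argument, as in [2], with the classical martingale Carleson embedding (see [3] for inequalities of this type).

**Remark 4.3.** By (2), the left side of (7) is the rate of improvement when the current policy $\nu$ follows the old critic $Q^\pi$. It is nonnegative for $K\le1/4$. There is no additive error, so the conclusion holds however small the remaining improvement is. A sufficient condition is $\max_s\chi(s)\le(1-\gamma)/4$, but $K$ also allows large changes at states that no trajectory revisits often.

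### 4.2 Staleness of the Iterates

For $x\in[t,t+1]$, let $\pi_x$ have logits $\theta^t+(x-t)\beta^{-1}\hat Q_t$.

**Lemma 4.4** (Bounded Staleness). *Suppose that $\beta\ge4(\tau+1)H$ and $\varepsilon\le1/4$. Then the iterates of (4) satisfy*
$$2\sqrt{K(\pi_{j(t)}\|\pi_x)}\le7/8\qquad\text{for all }t\text{ and }x\in[t,t+1].$$

The proof is given in Appendix B. The Fisher norm of a critic is at most $H/2$ under its own policy. We show that it grows only by a constant factor during the lag. This step is in the spirit of the stability of martingales of bounded mean oscillation under a change of measure [6].

### 4.3 Global Convergence

**Theorem 4.5** (Monotonic Improvement and Convergence Rate). *Suppose that $\beta\ge4(\tau+1)H$. Then the iterates of (4) satisfy, at every state,*
$$\frac1T\sum_{t=0}^{T-1}\big(V^*-V^{\pi_{j(t)}}\big)\le\frac{\beta H\log|\mathcal A|+(\tau+1)H^2}{T}+4H\varepsilon. \tag{8}$$
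*If $\varepsilon=0$, then $V^{\pi_{t+1}}\ge V^{\pi_t}$ for all $t$, and the same bound holds for $V^*-V^{\pi_T}$.*

The proof is given in Appendix C. For FedRAC with $\beta\ge8H$ and $\varepsilon=0$, the only change from (5) is that $H^2$ becomes $2H^2$. No concentrability coefficient appears.

**Remark 4.6.** The horizon enters the penalty only as a bound on the values. If $\varepsilon=0$ and $Q^\pi\le D$ for all $\pi$, then $\beta\ge8(\tau+1)D$ already gives monotonic improvement (Appendix C). For tasks with total reward at most one, the safe penalty is therefore independent of the horizon.

## 5 Worst-Case Environments

This section constructs environments showing that the conditions above cannot be relaxed. All clients are identical and all evaluations are exact.

### 5.1 Optimality of the Constant 1/4

**Proposition 5.1** (Descent Above the Threshold). *For every $k>1/4$, there are an MDP with two actions and full-support policies $\pi,\nu$ such that $K(\pi\|\nu)<k$ and $\mathcal E_\nu(Q^\pi,Q^\nu)(s)<0$ at some state $s$. In particular, the constant $4$ in (6) is optimal.*

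The proof is given in Appendix D. The environment is a stopping problem whose rewards follow the near-extremal functions of Hardy's inequality [4].

### 5.2 Necessity of a Linear Penalty

**Theorem 5.2** (Failure Under a Small Penalty). *For every $\gamma_0\in(2/3,1)$, there are $c>0$ and an integer $m$ with the following property. For every $\gamma\in[\gamma_0,1)$ and $0<\beta\le cH$, some MDP with $m+4$ states and $m$ actions makes FedRAC, started from the uniform policy, approach a nonconstant periodic orbit, with*
$$\|V^*-V^{\pi_t}\|_\infty\ge cH\qquad\text{for every }t\ge0.$$

The proof is given in Appendix E. For $\gamma_0=3/4$, fourteen states and ten actions suffice. With uniform $\mu$, the gap in $J$ is also $\Omega(H)$.

Williams and Baird [16] found cycles in asynchronous policy iteration with partial evaluation. Here every evaluation is complete and every state is updated in every round. The theorem does not contradict the bound of [17], which assumes that the critic is accurate for the current policy. It shows that exact evaluation does not ensure this assumption.

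**Remark 5.3.** For $\tau\ge1$, put $k=\lfloor(\tau+1)/2\rfloor$ and $j(t)=\max\{0,k(\lfloor t/k\rfloor-1)\}$. All lags are at most $2k-1\le\tau$, and $\pi_0,\pi_k,\pi_{2k},\dots$ follow (3) with penalty $\beta/k$. Convergence can therefore fail whenever $\beta\le ckH$. With Theorem 4.5, this gives the critical penalty $\Theta(\tau H)$.

### 5.3 Comparison of the Two Orders

**Corollary 5.4** (Price of the Reversed Order). *Let $\gamma\ge\gamma_0>2/3$ and $T\ge1$, and let $|\mathcal A|$ be a multiple of $m$. With constants depending only on $\gamma_0$, FedRAC satisfies*
$$\inf_{\beta>0}\ \sup_{\mathrm{MDPs}}\|V^*-V^{\pi_T}\|_\infty=\Theta\!\left(\min\Big\{H,\frac{H^2\log|\mathcal A|}{T}\Big\}\right).$$
*For the baseline, the same quantity is at most $H^2/T$.*

The proof is given in Appendix F.

## 6 Conclusions and Limitations

With exact tabular updates, reversing the Actor-Critic order delays the global critic by one round. A penalty linear in the horizon is necessary and sufficient for FedRAC to retain the worst-case guarantees of the baseline. Sufficiency follows from a relative error bound for stale critics, whose constant is optimal.

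The constants $8$ and $c$ in the penalty threshold do not match, and necessity is proved only for $\gamma>2/3$. The cycling environment is tuned to $\beta$, and we do not claim that its orbit is attracting. Our model excludes clipping, Gaussian policies and incomplete local optimization, so it does not address the gains observed in the experiments of [17].

# APPENDICES

## A Proof of Theorem 4.2

We first record two variance bounds.

**Lemma A.1.** *Let $b\in\mathbb R^{\mathcal S}$ and $u=G_\nu b$. Then*
$$\mathcal E_\nu(\gamma Pu)\le G_\nu(2ub-b^2)-u^2. \tag{9}$$
*If $b\ge0$, the right side is at most $\|u\|_\infty^2$. Moreover, $\mathcal E_\nu(Q^\nu)\le H^2/4$.*

*Proof.* Since $\gamma P_\nu u=u-b$, Jensen's inequality and $\gamma^2\le\gamma$ give
$$\mathrm{Var}_\nu(\gamma Pu)\le\gamma P_\nu u^2-(u-b)^2=2ub-b^2-(I-\gamma P_\nu)u^2.$$
Applying $G_\nu$ proves (9). For $b\ge0$, its right side is at most $2\|u\|_\infty u-u^2\le\|u\|_\infty^2$.

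Write $V=V^\nu$. Applying convexity to $Q^\nu=(1-\gamma)(Hr)+\gamma PV$ gives $(Q^\nu)^2\le Hr+\gamma PV^2$. Hence
$$\mathrm{Var}_\nu(Q^\nu)\le H\langle\nu,r\rangle-(I-\gamma P_\nu)V^2,$$
and $\mathcal E_\nu(Q^\nu)\le HV-V^2\le H^2/4$. ∎

*Proof of Theorem 4.2.* Put $b=\langle\nu-\pi,Q^\pi\rangle$, $v=\mathrm{Var}_\nu(Q^\pi)$ and $u=G_\nu b$. By (1), $Q^\nu-Q^\pi=\gamma Pu$. Since $b=-\mathrm{Cov}_\nu(\pi/\nu,Q^\pi)$, we have $b^2\le\chi v$.

Fix $s_0$. Run the chain $P_\nu$ from $s_0$, and after each step kill it with probability $1-\gamma$. All functions are set to zero after killing, so that $G_\nu f(s_0)=\mathbb E\sum_{h\ge0}f(s_h)$. The sum $X=\sum_hb(s_h)$ has finite moments of all orders. Expanding its square and using (9),
$$\mathbb EX^2=G_\nu(2ub-b^2)(s_0)\ge\mathcal E_\nu(Q^\nu-Q^\pi)(s_0). \tag{10}$$

Let $M_h=\mathbb E[X\mid s_0,\dots,s_h]$. By the Cauchy-Schwarz inequality,
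$$\mathbb EX^2=\mathbb E\sum_hM_hb(s_h)\le\Big(\mathbb E\sum_hM_h^2\chi(s_h)\Big)^{1/2}\big(\mathcal E_\nu(Q^\pi)(s_0)\big)^{1/2}. \tag{11}$$

The first factor is bounded by the standard proof of the Carleson embedding. Let $Z_h=\max_{k\le h}M_k^2$ and $Z_{-1}=0$. The Markov property and Doob's $L^2$ inequality give
$$\begin{aligned}
\mathbb E\sum_hM_h^2\chi(s_h)&\le\mathbb E\sum_k(Z_k-Z_{k-1})\sum_{h\ge k}\chi(s_h)\\
&=\mathbb E\sum_k(Z_k-Z_{k-1})\,G_\nu\chi(s_k)\le K\,\mathbb E\sup_hM_h^2\le4K\,\mathbb EX^2.
\end{aligned}$$
Substituting into (11) yields $\mathbb EX^2\le4K\mathcal E_\nu(Q^\pi)(s_0)$, and (10) proves (6).

Finally, $\mathcal E_\nu(Q^\pi,Q^\nu)=\mathcal E_\nu(Q^\pi)+\mathcal E_\nu(Q^\pi,Q^\nu-Q^\pi)$, so the Cauchy-Schwarz inequality gives (7). ∎

## B Proof of Lemma 4.4

*Proof.* Define the seminorm $\|f\|_x=\|\mathcal E_{\pi_x}(f)\|_\infty^{1/2}$, and write $\xi_t=\hat Q_t-Q^{\pi_{j(t)}}$. Since $\varepsilon\le1/4$ and $H\ge1$, the values of $\hat Q_t$ lie in an interval of length $3H/2$, and
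$$\|\xi_t\|_x\le\sqrt H\varepsilon\le H/4. \tag{12}$$

*Step 1: growth of the seminorm.* Fix $f$, and let $v_x=\mathrm{Var}_{\pi_x}(f)$ and $W_x=G_{\pi_x}v_x$. For $x\in(t,t+1)$, we have $\beta\dot\pi_x=\pi_x(\hat Q_t-\langle\pi_x,\hat Q_t\rangle)$. Therefore
$$\beta\dot v_x=\mathrm{Cov}_{\pi_x}\big(\hat Q_t,(f-\langle\pi_x,f\rangle)^2\big)\le\tfrac32Hv_x.$$
Differentiating $(I-\gamma P_{\pi_x})W_x=v_x$, and using Lemma A.1 with $b=v_x$, gives
$$\beta\dot W_x=\beta G_{\pi_x}\dot v_x+\mathcal E_{\pi_x}(\hat Q_t,\gamma PW_x)\le\big(\tfrac32H+\|\hat Q_t\|_x\big)\|W_x\|_\infty.$$
Suppose that $\|\hat Q_{\lfloor z\rfloor}\|_z\le H$ for all $z<x$. Grönwall's inequality then gives $\|f\|_x\le e^{5H(x-y)/(4\beta)}\|f\|_y$ for $y\le x$. Take $f=Q^{\pi_{j(k)}}$ and $y=j(k)$. By Lemma A.1 and (12), every integer $0\le k\le x$ satisfies
$$\|\hat Q_k\|_x\le\frac H2\exp\Big(\frac{5H(x-j(k))}{4\beta}\Big)+\frac H4. \tag{13}$$

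*Step 2: the supposition always holds.* We show by induction on $t$ that $\|\hat Q_t\|_x<H$ on $[t,t+1]$. On this interval, $x-j(t)\le\tau+1$. Hence the right side of (13) with $k=t$ is at most
$$\big(e^{5/16}/2+1/4\big)H<0.94H.$$
The induction hypothesis makes (13) valid at $x=t$. If $\|\hat Q_t\|_x$ first reached $H$ at some $x\in(t,t+1]$, then (13) would be valid there as well, a contradiction.

*Step 3: the divergence.* Fix $x\in[t,t+1]$ and $j=j(t)$. Then $\pi_x\propto\pi_je^F$, where $F=\beta^{-1}\int_j^x\hat Q_{\lfloor z\rfloor}\,\mathrm dz$. For $j\le k\le t$, we have $x-j(k)\le2(\tau+1)$, so (13) gives
$$\|\hat Q_k\|_x\le\big(e^{5/8}/2+1/4\big)H<6H/5.$$
Thus $\|F\|_x\le3/10$.

The values of $F$ lie in an interval of length $3/8$. Hence $\log(\pi_j/\pi_x)$, which equals $-F$ plus a function of the state, is at most $3/8$. The exponential is $e^{3/8}$-Lipschitz on $(-\infty,3/8]$, so
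$$\chi=\mathrm{Var}_{\pi_x}(\pi_j/\pi_x)\le e^{3/4}\,\mathrm{Var}_{\pi_x}(F).$$
It follows that $2\sqrt{K(\pi_j\|\pi_x)}\le\frac35e^{3/8}<\frac78$. ∎

## C Proof of Theorem 4.5

*Proof.* For $\varepsilon>1/4$, the bound (8) is trivial, so assume $\varepsilon\le1/4$. Write $V_x=V^{\pi_x}$. Fix $x\in(t,t+1)$, and put $j=j(t)$ and $\phi=\mathcal E_{\pi_x}(Q^{\pi_j})^{1/2}$.

Theorem 4.2 and Lemma 4.4 give
$$\mathcal E_{\pi_x}(Q^{\pi_j},Q^{\pi_x})\ge\phi^2/8,\qquad\mathcal E_{\pi_x}(Q^{\pi_x})^{1/2}\le2\phi.$$
By (2) and (12),
$$\beta\dot V_x=\mathcal E_{\pi_x}(Q^{\pi_j}+\xi_t,Q^{\pi_x})\ge\phi^2/8-2\sqrt H\varepsilon\phi\ge-8H\varepsilon^2.$$
Thus $U_x=V_x+8H\varepsilon^2x/\beta$ is nondecreasing at every state. For $\varepsilon=0$, this is monotonic improvement.

For the rate, we adapt the telescoping argument of [1]. Monotonicity of $U$ gives $V_x-V_j\ge-2\varepsilon^2$. Hence, by (1),
$$\langle\pi_x-\pi_j,Q^{\pi_j}\rangle=(I-\gamma P_{\pi_x})(V_x-V_j)\le U_{t+1}-U_j+2\varepsilon^2.$$
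Applying (1) to $\pi^*$ and $\pi_j$ as well, we obtain
$$\begin{aligned}
\beta\frac{\mathrm d}{\mathrm dx}\langle\pi^*,\log\pi_x\rangle&=\langle\pi^*-\pi_x,\hat Q_t\rangle\\
&\ge(I-\gamma P_{\pi^*})(V^*-V_j)-(U_{t+1}-U_j)-2\varepsilon^2-2\varepsilon.
\end{aligned}$$
Integrate over $[0,T]$. The left side contributes at most $\beta\log|\mathcal A|$. Each increment $U_{k+1}-U_k$ occurs in at most $\tau+1$ of the differences $U_{t+1}-U_{j(t)}$, so
$$\sum_{t<T}(U_{t+1}-U_{j(t)})\le(\tau+1)(U_T-U_0)\le(\tau+1)H+2\varepsilon^2T.$$
Consequently,
$$(I-\gamma P_{\pi^*})\sum_{t<T}(V^*-V_{j(t)})\le\beta\log|\mathcal A|+(\tau+1)H+(2\varepsilon+4\varepsilon^2)T.$$
Applying $G_{\pi^*}$ proves (8). For $\varepsilon=0$, the last-iterate bound follows from $V_T\ge V_{j(t)}$. ∎

For Remark 4.6, note that $(Q^\nu)^2\le2rQ^\nu+\gamma P(V^\nu)^2\le2Dr+\gamma P(V^\nu)^2$. As in Lemma A.1, this gives $\mathcal E_\nu(Q^\nu)\le D^2$. When $\varepsilon=0$, Appendix B uses $H$ only through this variance bound and the range of the critics. It therefore applies with $2D$ in place of $H$, and monotonicity follows as above.

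## D Proof of Proposition 5.1

*Proof.* Choose $\delta\in(0,1)$ with $1/(4(1-\delta))<k$, and let $\rho=(1-\delta)^{-1/2}>1$. The states are $0,\dots,L$, where $L$ is absorbing with reward zero. At a state $i<L$:

- the action *continue* pays $(\delta/2)\rho^i$ and leads to $i+1$;
- the action *stop* pays $-(1-\delta/2)\rho^i$ and leads to $L$.

Let $\nu$ stop with probability $\delta$ and $\pi$ with probability $\delta/2$. Both are uniform at $L$.

For $i<L$, we have $\chi(i)=\delta/(4(1-\delta))$. Under $\nu$, the expected time to absorption is at most $1/\delta$. Hence $K(\pi\|\nu)<k$ for every $\gamma$.

The mean reward under $\pi$ is zero at every state, so $Q^\pi=r$. Under $\nu$, it is $-(\delta/2)\rho^i$. In the limit $\gamma\to1$, summing a geometric series and using $\delta=1-\rho^{-2}$ gives
$$V^\nu(i+1)=-\frac{1+\rho}{2}\rho^i\big(1-\rho^{i+1-L}\big).$$
In the same limit,
$$\begin{aligned}
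\mathcal E_\nu(Q^\pi,Q^\nu)(0)&=\sum_{i<L}(1-\delta)^i\,\delta(1-\delta)\,\rho^i\big(\rho^i+V^\nu(i+1)\big)\\
&=\delta(1-\delta)\Big(\frac{1-\rho}{2}L+\frac{1+\rho}{2}\sum_{i<L}\rho^{-i}\Big).
\end{aligned}$$
This is negative for large $L$. By continuity, it remains negative for some $\gamma<1$. A positive affine map places all rewards in $[0,1]$ without changing this sign or $K$. ∎

## E Proof of Theorem 5.2

We first build a periodic orbit in a core MDP. We then add four states that steer the uniform policy toward it.

Fix $g\in(2/3,\gamma_0)$ and an even $p\ge8$ such that $g\lambda>1$, where $\lambda=3/2-1/p$. Put
$$m=p+2,\qquad B=15p,\qquad\zeta=\frac1{20B},\qquad\Lambda=\frac{(\gamma-g)\zeta H}{\beta}.$$
All norms are sup norms unless stated otherwise. The notation $o(1)$ refers to $H/\beta\to\infty$, uniformly in $\gamma\ge\gamma_0$. For $y$ a table of scores, $\sigma(y)$ denotes the policy proportional to $e^{\Lambda y}$.

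*Step 1: periodic scores.* Let $\mathcal F$ consist of the following $m$ sequences, each $p$-periodic with mean zero:
$$d^k_t=1-p\,\mathbf 1\{t\equiv k\ (\mathrm{mod}\ p)\}\quad(k\in\mathbb Z_p),\qquad w^i_t=\tfrac p2(-1)^{t-i}\quad(i=0,1).$$
Both the core states and the actions are the elements of $\mathcal F$. Define
$$L_t^{d^k}=(t-k-2)\bmod p,\qquad L_t^{w^i}=\tfrac p2\,\mathbf 1\{t\equiv i\ (\mathrm{mod}\ 2)\}.$$
Then $L^a_{t+2}-L^a_{t+1}=a_t$ for every $a\in\mathcal F$.

Let $Q_t^\circ(s,a)=a_t$ and $\ell_t(s,a)=L_t^a+\psi(s,a)$. The offsets $\psi$ equal $-p$, except in the following cases:

- For $s=d^k$ and $i=k\bmod2$, set $\psi(s,d^k)=0$, $\psi(s,w^i)=p/2-3$ and $\psi(s,w^{1-i})=p/2$.
- For $s=w^{1-i}$, set $\psi(s,d^k)=0$ for all $k\equiv i\pmod2$, and $\psi(s,w^{1-i})=p/2$.

The action with the highest score is listed below. It always leads by at least $1$.

| State | Round $t$ | Leader $a$ | Score | $a_t$ |
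|---|---|---|---|---|
| $d^k$ | $t\equiv k\pmod p$ | $d^k$ | $p-2$ | $1-p$ |
| $d^k$ | other $t\equiv i\pmod2$ | $w^i$ | $p-3$ | $p/2$ |
| $d^k$ | $t\not\equiv i\pmod2$ | $w^{1-i}$ | $p$ | $p/2$ |
| $w^{1-i}$ | $t\equiv i\pmod2$ | $d^t$ | $p-2$ | $1-p$ |
| $w^{1-i}$ | $t\not\equiv i\pmod2$ | $w^{1-i}$ | $p$ | $p/2$ |

At each state $s$, the last column equals $\lambda s_t$ plus a constant. The lagged choice thus amplifies every signal by the factor $\lambda$.

Perturb the offsets by less than $1/4$ so that $Y^\circ=(\ell_3-Q_2^\circ)/2$ has a unique maximizing action at every state. The leads in the table remain at least $1/2$.

*Step 2: an exact periodic orbit.* Let $v_t=\langle\sigma(\ell_t),Q_t^\circ\rangle$, and let $\bar v$ be its mean over one period. By Step 1, $v_t(s)-\bar v(s)=\lambda s_t+o(1)$.

In the space of $p$-periodic sequences with mean zero, the $d^k$ form a full-dimensional simplex centered at the origin. Since $g\lambda>1$, each $a\in\mathcal F$ lies in the interior of the convex hull of $g\lambda\mathcal F$. This persists under small perturbations of the generating points. For large $\Lambda$, there are therefore distributions $P^\circ(\cdot|a)$ on $\mathcal F$ with
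$$a_t=g\sum_{s'}P^\circ(s'|a)\big(v_t(s')-\bar v(s')\big)\qquad\text{for all }t.$$
Set $r^\circ=-gP^\circ\bar v$, so that $\|r^\circ\|\le p$.

Let $\mathcal Q(y,r)$ be the solution of $Q=r+gP^\circ\langle\sigma(y),Q\rangle$. For bounded $r$, it is Lipschitz in $r$ and in $\sigma(y)$, with constants independent of $\Lambda$. By construction,
$$\mathcal Q(\ell_t,r^\circ)=Q_t^\circ,\qquad\ell_{t+2}=\ell_{t+1}+Q_t^\circ. \tag{14}$$

*Step 3: the full MDP.* Add absorbing states $\top,\bot$ and two states $z,z'$. The reward is $1$ at $\top$ and $0$ elsewhere, and the discount is $\gamma$.

- At $z$, half of the actions lead to $\top$ and half to $\bot$.
- At $z'$, half of the actions lead to $z$. The others lead to $\top$ with probability $0.6\gamma$, and otherwise to $\bot$.

FedRAC evolves on these states independently of the core. Write
$$V^{\pi_t}(z)=\gamma H(1-\alpha_t),\qquad V^{\pi_t}(z')=\gamma^2H(1-\alpha_t').$$
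Then $\alpha_t=1/(1+e^{\gamma Ht/\beta})$. At $z'$, measure the logit difference between the two halves in units of $\gamma^2H/\beta$. It equals $0,-0.1,-0.2$ for $t=0,1,2$. For $t\ge3$, it equals $-0.2+\sum_{k=1}^{t-2}(0.4-\alpha_k)$, which is at least $t/20$ once $\alpha_1\le0.05$. Therefore
$$\begin{gathered}
(\alpha_0,\alpha_0')=(0.5,0.45),\qquad(\alpha_t,\alpha_t')=(0,0.4)+o(1)\quad(t=1,2),\\
\sup_{t\ge3}2^t(\alpha_t+\alpha_t')=o(1).
\end{gathered}\tag{15}$$

Let $u,u'$ be tables on the core with norms at most $B$, to be chosen in Step 5. From a core pair $(s,a)$, follow $P^\circ$ with probability $g/\gamma$. Otherwise move to $z,z',\top$ with conditional probabilities
$$\omega_1=\frac{\zeta(B-u)}{\gamma},\qquad\omega_2=\frac{\zeta(B-u')}{\gamma^2},\qquad\omega_3=\frac12+\zeta r^\circ-\gamma\omega_1-\gamma^2\omega_2,$$
evaluated at $(s,a)$, and to $\bot$ with the remaining probability. These are valid because $\omega_1\in[0,0.15]$, $\omega_2\in[0,0.225]$ and $\omega_3\in[0.25,0.55]$.

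Put $r_t=r^\circ+\alpha_tu+\alpha_t'u'$. On the core, the Bellman equation reads
$$Q^{\pi_t}=gP^\circ V^{\pi_t}+(\gamma-g)H\big(\zeta r_t+\tfrac12-\zeta B(\alpha_t+\alpha_t')\big).$$
So if $\pi_t=\sigma(y_t)$ on the core, then $Q^{\pi_t}$ equals $(\gamma-g)\zeta H\,\mathcal Q(y_t,r_t)$ there, up to an additive constant. Constants do not affect the policy, and (3) becomes
$$y_0=0,\qquad y_1=\mathcal Q(0,r_0),\qquad y_{t+2}=y_{t+1}+\mathcal Q(y_t,r_t)\quad(t\ge0). \tag{16}$$

*Step 4: a solution approaching the orbit.* Set $x_3=0$. On the sequences $(x_t)_{t\ge4}$ with $\sup_t2^t\|x_t\|\le1$, consider the map
$$\Phi(x)_t=-\sum_{k\ge t-1}\big[\mathcal Q(\ell_k+x_k,r_k)-Q_k^\circ\big].$$
On this ball, every leader keeps a lead of at least $3/8$. Hence $\sigma$ has Lipschitz constant $\mathcal O(\Lambda e^{-3\Lambda/8})=o(1)$ there.

By (14) and (15), $\Phi(0)$ has weighted norm $o(1)$. Since $2^t\sum_{k\ge t-1}2^{-k}=4$, the map $\Phi$ has Lipschitz constant $o(1)$ in the weighted norm, and is a contraction of the ball. Its fixed point $x(u,u')$ is continuous in $(u,u')$ and has weighted norm $o(1)$ uniformly. Taking differences shows that $\ell_t+x_t$ satisfies the recursion in (16) for $t\ge3$.

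*Step 5: matching the initial condition.* It remains to choose $u,u'$ so that $y_3=\ell_3$ and $y_4=\ell_4+x_4(u,u')$.

Fix $\delta\in(0,1/4]$ smaller than a quarter of every lead in $Y^\circ$, and let
$$\mathcal B=\{(Y,Z):\|Y-Y^\circ\|\le\delta,\ \|Z-Q_2^\circ\|\le\delta\}.$$
Every $(Y,Z)\in\mathcal B$ has $\|Y\|,\|Z\|\le p$. Given such a pair, define $(u,u')$ by the linear equations
$$r_0=Y-gP^\circ\langle\sigma(0),Y\rangle,\qquad r_2=Z-gP^\circ\langle\sigma(2Y),Z\rangle.$$
They prescribe $r_0-r^\circ$ and $r_2-r^\circ$ with norms at most $3p$. By (15), the coefficient matrix tends to $\left(\begin{smallmatrix}0.5&0.45\\0&0.4\end{smallmatrix}\right)$, whose inverse has norm $4.25$. So $(u,u')$ is continuous in $(Y,Z)$ and has norm at most $B$.

With this choice, (16) gives
$$y_1=Y,\qquad y_2=2Y,\qquad y_3=2Y+\mathcal Q(Y,r_1),\qquad y_4=y_3+Z.$$
Both $r_1-r_2$ and $\sigma(Y)-\sigma(2Y)$ are $o(1)$, so $\mathcal Q(Y,r_1)=Z+o(1)$ uniformly on $\mathcal B$. Consider the continuous map
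$$(Y,Z)\longmapsto\Big(\tfrac12\big(\ell_3-\mathcal Q(Y,r_1)\big),\ Q_2^\circ+x_4(u,u')\Big).$$
Its first component is within $\delta/2+o(1)$ of $Y^\circ$, and its second is within $o(1)$ of $Q_2^\circ$. It therefore maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point. At that point, $y_3=\ell_3$ and $y_4=\ell_4+x_4$. Hence $y_t=\ell_t+x_t$ for all $t\ge3$, and the core policy approaches the nonconstant periodic sequence $\sigma(\ell_t)$.

*Step 6: the gap.* For $t\le2$, the gap at $z'$ is $\gamma^2H\alpha_t'\ge0.3\gamma_0^2H$.

For $t\ge3$, we have $\mathcal Q(y_t,r_t)=Q_t^\circ+o(1)$ uniformly in $t$. At the state $s=d^t$, the policy puts probability $1-o(1)$ on an action with $Q_t^\circ=1-p$, while another action has $Q_t^\circ=p/2$. Thus
$$V^*(s)-V^{\pi_t}(s)\ge\max_aQ^{\pi_t}(s,a)-V^{\pi_t}(s)\ge(\gamma_0-g)\zeta pH.$$
All steps hold once $H/\beta$ exceeds a constant depending only on $\gamma_0$. A sufficiently small $c$ completes the proof. ∎

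## F Proof of Corollary 5.4

*Proof.* The upper bound for FedRAC follows from Theorem 4.5 with $\beta=8H$, together with the trivial bound $H$. The bound for the baseline follows from (5) as $\beta\to0$.

For the lower bound, first let $\beta\le cH$. Copy each action of the MDP in Theorem 5.2 exactly $|\mathcal A|/m$ times. The values of the iterates are unchanged, so the gap is at least $cH$.

Now let $\beta>cH$. Take a single state at which one action pays $\Delta=\min\{1,\beta\log|\mathcal A|/T\}$ and the others pay zero. After $T$ rounds, the logit advantage of that action is $T\Delta/\beta\le\log|\mathcal A|$. Its probability is therefore at most $|\mathcal A|/(2|\mathcal A|-1)\le2/3$. The gap is at least
$$\frac{H\Delta}{3}\ge\frac13\min\Big\{H,\frac{cH^2\log|\mathcal A|}{T}\Big\}.\qquad∎$$
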